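# Private Learning Curves: A Dichotomy Governed by Infinite Littlestone Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can the error of a differentially private learner decay on a fixed distribution? Without privacy, Bousquet, Hanneke, Moran, van Handel and Yehudayoff showed that the optimal universal rate of a concept class is exponential, linear, or arbitrarily slow. With privacy, consistent learners are known to exist, but to our knowledge the optimal rates have not been determined.

We determine them. For the usual privacy parameters the linear rate disappears: a binary class with no infinite Littlestone tree is privately learnable at an exponential rate, and every other class requires arbitrarily slow rates. The middle case returns exactly when $n\delta_n\to\infty$, and its optimal rate is then $1/(n\delta_n)$. The lower bound also holds for partial classes and arbitrary label spaces. It extends the method of Fioravanti, Hanneke, Moran, Schefler and Tsubari, which combines Ramsey theory with a random branch of a Littlestone tree. The upper bound rests on an ordinal version of global stability.

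## 1 Introduction

**Learning Curves.** A learning algorithm is often judged by plotting its error against the sample size $n$ while the source of the data stays fixed. The PAC model describes the upper envelope of all such curves, because its worst-case distribution may change with $n$. The theory of *universal learning* [BHM+21] studies the individual curves. It asks for one rate that holds for every realizable distribution, with constants that may depend on the distribution.

Its main theorem is a trichotomy. The optimal rate is $e^{-n}$ if the class has no infinite Littlestone tree. It is $1/n$ if the class has such a tree but no infinite VCL tree. In the remaining case the rates are arbitrarily slow. Thresholds on $\mathbb R$ and halfspaces in $\mathbb R^d$ belong to the middle case.

**Learning Curves and Differential Privacy.** In the PAC model, differential privacy [DMNS06] is a severe restriction. A binary class is privately learnable if and only if its Littlestone dimension is finite [ALMM19, BLM20], which excludes even thresholds on $\mathbb N$. Bousquet et al. [BKK+22] showed that the obstacle vanishes when the speed of convergence may depend on the distribution: there is a private learning rule that is universally consistent.

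This leaves the question of rates. *Which learning curves can a private learner achieve?* Can it learn thresholds on $\mathbb R$ at rate $1/n$, or at any prescribed rate? PAC lower bounds do not answer this. As we shall see, thresholds on $\mathbb N$ are privately learnable at an exponential rate.

**From Finite Trees to Infinite Trees.** Fioravanti et al. [FHM+24] found a way to prove privacy lower bounds on a Littlestone tree itself. They use Ramsey theory to make the learner comparison-based. They then observe that its output cannot follow a random branch below the last training example. This method suits learning curves, since one infinite branch can carry a distribution that is hard at every sample size.

**Our Contribution.** We find the optimal private rate of every measurable binary class, for every fixed $\epsilon>0$ and every sequence $\delta_n$ with $\log(1/\delta_n)=o(n)$. On countable domains we also treat partial classes, countably many labels, and pure privacy. On uncountable domains our lower bound still covers these extensions, but we do not characterize them.

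**Organization.** The remainder of this section states the results and reviews related work. Section 2 explains the proofs informally, and Section 3 fixes the definitions. Sections 4 and 5 prove the lower and upper bounds. Section 6 derives the classification and treats pure privacy. Appendix A constructs a rank function used by the learner.

### 1.1 Main Results

Write $\mathrm{er}_P(h)$ for the error of $h$ under $P$. For a learner $\mathcal A=(\mathcal A_n)_{n\ge1}$, let
$$L_n(P)=\mathbb E_{S\sim P^n}\big[\mathrm{er}_P(\mathcal A_n(S))\big].$$
We call $\mathcal A$ *$(\epsilon_n,\delta_n)$-private* if each $\mathcal A_n$ is $(\epsilon_n,\delta_n)$-differentially private. A class *requires arbitrarily slow rates* if, for every such learner and every positive $R(n)\to0$, some realizable $P$ has $L_n(P)\ge R(n)$ for infinitely many $n$.

#### 1.1.1 The Optimal Private Rates

> **Theorem A (Classification).** Let $\mathcal H$ be a measurable binary class with $|\mathcal H|\ge3$. Let $\epsilon>0$, and let $\delta_n\in(0,1]$ satisfy $\log(1/\delta_n)=o(n)$. For $(\epsilon,\delta_n)$-private learners the following hold.
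>
> 1. If $\mathcal H$ has no infinite Littlestone tree, the optimal rate is $e^{-n}$.
> 2. If $\mathcal H$ has an infinite Littlestone tree but no infinite VCL tree, and $n\delta_n\to\infty$, the optimal rate is $1/(n\delta_n)$.
> 3. In every other case, $\mathcal H$ requires arbitrarily slow rates.

In the first two cases, some private learner has $L_n(P)\le Ce^{-cn}$, respectively $L_n(P)\le C/(n\delta_n)$, for every realizable $P$. The constants $C,c>0$ depend on $P$. Optimality means that every private learner satisfies a reverse inequality of the same form for some realizable $P$ and infinitely many $n$.

| Class | No privacy [BHM+21] | Private, $n\delta_n\to\infty$ | Private, $n\delta_n\not\to\infty$ |
|---|---|---|---|
| No infinite Littlestone tree | $e^{-n}$ | $e^{-n}$ | $e^{-n}$ |
| Infinite Littlestone tree, no infinite VCL tree | $1/n$ | $1/(n\delta_n)$ | arbitrarily slow |
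| Infinite VCL tree | arbitrarily slow | arbitrarily slow | arbitrarily slow |

Meaningful privacy requires $\delta_n\ll1/n$, so the last column is the standard regime.

**Remark 1 (The Middle Rate).** The rate $1/(n\delta_n)$ is achieved by running a non-private learner on $\lfloor n\delta_n\rfloor$ randomly chosen examples. Thus, for thresholds on $\mathbb R$ or halfspaces in $\mathbb R^d$, no private learner has a better rate than one that exposes a random $\delta_n$-fraction of the data.

#### 1.1.2 Infinite Trees Force Slow Rates

> **Theorem B (Lower Bound).** Let $\mathcal H$ be a possibly partial class, over any label space, that has an infinite Littlestone tree. Let $\mathcal A$ be $(\epsilon_n,\delta_n)$-private, where each $\epsilon_n$ is finite and $\delta_n\ge0$. Let $R(n)>0$ tend to zero.
>
> 1. If $n\delta_nR(n)\le1/400$ for infinitely many $n$, then some realizable $P$ has $L_n(P)\ge R(n)$ for infinitely many $n$.
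> 2. If $\sum_n n\delta_nR(n)<\infty$, then some realizable $P$ has $L_n(P)\ge R(n)$ for all sufficiently large $n$.

There is no restriction on the growth of $\epsilon_n$. When $\delta_n$ is negligible, the second item applies to every $R$. The learner then cannot guarantee a rate even along a distribution-dependent subsequence of sample sizes.

#### 1.1.3 Exponential Rates Without Infinite Trees

By the *countable setting* we mean a possibly partial class whose domain and label space are countable. Let $\mathrm{opt}(P)=\inf_{h\in\mathcal H}\mathrm{er}_P(h)$.

> **Theorem C (Upper Bound).** Let $\mathcal H$ be a measurable binary class, or a class in the countable setting, with no infinite Littlestone tree. Let $\epsilon>0$, $\log(1/\delta_n)=o(n)$, and $0\le\psi(n)=o(n)$. There is an $(\epsilon,\delta_n)$-private learner with the following properties, where $C,c>0$ depend on $P$.
>
> 1. For every realizable $P$, $\ \Pr[\mathrm{er}_P(\mathcal A_n(S))>0]\le Ce^{-cn}$.
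> 2. In the measurable binary case, for every $P$, $\ \Pr[\mathrm{er}_P(\mathcal A_n(S))>\mathrm{opt}(P)]\le Ce^{-\psi(n)}$.

The second item gives the agnostic rate $e^{-o(n)}$, which Hanneke and Moran [HM26] obtain without privacy.

**Remark 2 (Beyond Countable Unions).** Theorem C does not follow by model selection among privately PAC learnable subclasses. Consider this variant of an example from [BHM+21]. The points are finite sequences of reals, and for $a\in\mathbb R$ we set $h_a(x)=1$ exactly when $a$ occurs in $x$. One positive example leaves finitely many concepts, so there is no infinite Littlestone tree. Yet every infinite subclass has infinite VC dimension, so the class is not a countable union of VC classes.

Theorems B and C immediately give the following equivalence.

> **Corollary D (Dichotomy).** Let $\mathcal H$ be a measurable binary class or a class in the countable setting. Let $\epsilon>0$, $\delta_n=O(1/n)$ and $\log(1/\delta_n)=o(n)$. The following are equivalent for $(\epsilon,\delta_n)$-private learning:
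>
> 1. $\mathcal H$ does not require arbitrarily slow rates.
> 2. $\mathcal H$ is learnable at an exponential rate.
> 3. $\mathcal H$ has no infinite Littlestone tree.

#### 1.1.4 Pure Privacy

> **Theorem E.** Let $\epsilon>0$.
>
> 1. In the countable setting, suppose that $\mathcal H$ has no infinite Littlestone tree. For every $0\le\psi(n)=o(n)$, some $(\epsilon,0)$-private learner has $L_n(P)\le C_Pe^{-\psi(n)}$ for every realizable $P$.
> 2. Let $\mathcal H$ be an infinite total binary class. Suppose that $\delta_n\le e^{-an}$ for some $a>0$ and infinitely many $n$. Then no $(\epsilon,\delta_n)$-private learner achieves an exponential rate.

The second item shows that the hypothesis $\log(1/\delta_n)=o(n)$ in Theorem A is necessary.

### 1.2 Additional Related Work

**Private PAC Learning.** Lower bounds for thresholds were proved in [BNSV15] for proper learners and in [ALMM19] for arbitrary learners. The closest work to our lower bound is [FHM+24]. It shows that a partial multiclass of Littlestone dimension $d$ requires $m=\Omega(\log^\star d)$ examples, for small constant $\epsilon$ and $\delta=O(1/m^2)$. Its method was extended to list learning in [HMST25].

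Moran and Yan [MY26] proved an upper bound that is nearly linear in the Littlestone dimension. Stemmer and Tsfadia [ST26] refuted a conjectured bound polynomial in the VC dimension and $\log^\star d$. The PAC equivalence with online learning fails for partial classes and for infinitely many labels [Sep26], in contrast with Corollary D. All these results concern guarantees that are uniform over distributions.

**Universal Learning.** We use the ordinal Littlestone dimension of [BHM+21], and their way of extracting a hard branch with Fatou's lemma. Multiclass and partial classes were studied without privacy in [KVK22]. Malliaris and Moran [MM22] studied stable learners that eventually reach zero error on classes of finite Littlestone dimension. Nearly exponential private rates for countable collections of languages appear in [LHJG26]. The first item of Theorem E is an argument of that kind, applied after a reduction to countably many hypotheses.

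## 2 Proof Overview and Technical Highlights

### 2.1 The Lower Bound

Choose a uniformly random infinite branch and cut it into segments of increasing length. Say that a hypothesis *tracks* a segment if it classifies more than two thirds of it correctly. These tests play the role of the long almost-correct intervals of [FHM+24]. If all training examples precede a segment, the turns in that segment are fresh coin tosses, so tracking is unlikely.

**Step 1: Moving a Test Past the Sample.** As in [ALMM19, FHM+24], Ramsey's theorem makes the tracking probability depend essentially only on the position of the tested segment among the training examples. We average over the branch before applying it. The homogeneous object is then a set of depths, shared by all branches. As in [HMST25], we homogenize a loss and not the full prediction.

Next we move the tested segment past one example at a time. Hilbert's inequality shows that each move increases the tracking probability by at most $\delta$, up to an arbitrarily small rounding error and regardless of $\epsilon$. This step replaces the interior point reduction of [FHM+24]. Its total cost is $k\delta$ for $k$ examples, and this linear dependence gives the sharp rate.

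**Step 2: One Distribution for All Sample Sizes.** We put mass $2^{-j}$ on the $j$-th of a sequence of blocks of segments. The $j$-th block handles the sample sizes at which the desired error is about $2^{-j}$. At those sizes the sample may contain deeper examples, which reveal every label in the block. We therefore choose all later blocks inside the same homogeneous set. Step 1 then shows that the learner cannot use this information.

### 2.2 The Upper Bound

**Step 1: A Repeatable Optimal Hypothesis.** Bun, Livni and Moran [BLM20] compare two runs of an online learner and guess the label of a point where they disagree. A correct guess forces one run to make another mistake. In our setting there is no finite mistake bound, so we use an ordinal rank that drops with each mistake. We consider the least rank that any finite procedure reaches with positive probability using correct labels. Two independent runs that reach this rank almost surely give the same function, and that function is optimal.

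**Step 2: Private Selection.** Disjoint blocks of data vote for hypotheses, and the remaining data validate them. Validation alone cannot exclude hypotheses of error about $1/n$, so we add a small bonus for each vote. The bonus defeats all rarely proposed hypotheses. Only finitely many hypotheses are proposed often, and validation removes the bad ones among them. A truncated exponential mechanism makes the selection with no additional failure probability.

## 3 Preliminaries

### 3.1 Combinatorics and Analysis

We use the infinite Ramsey theorem: every finite coloring of the $k$-subsets of an infinite set is constant on the $k$-subsets of some infinite subset.

We also use Hilbert's inequality [HLP52]. For $u,v\in\mathbb R^L$,
$$\Big|\sum_{a\ne b}\frac{u_bv_a}{b-a}\Big|\le\pi\|u\|_2\|v\|_2.\tag{1}$$
Its use against triangular matrices is classical [KP70].

### 3.2 Learning

**Classes.** A possibly partial class is a set $\mathcal H$ of functions $\mathcal X\to\mathcal Y\cup\{\star\}$. We set $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$, so the undefined value $\star$ counts as an error. A distribution is *realizable* if $\mathrm{opt}(P)=0$. Let $\mathcal Z^*$ be the set of finite sequences of examples, with concatenation denoted by $\circ$. A sequence is *realizable* if some concept agrees with it.

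Following [BHM+21], a *measurable binary class* has the form $\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$, where $\mathcal X$ and $\Theta$ are Polish and $\mathsf h:\Theta\times\mathcal X\to\{0,1\}$ is Borel.

**Learners and Privacy.** The rule $\mathcal A_n$ maps $n$ examples and a uniform seed in $[0,1]$ to a function $\mathcal X\to\mathcal Y$. Its prediction is universally measurable in the sample, the seed and the test point. Theorem B needs only measurability in the seed.

The rule is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A_n(S)\in E]\le e^\epsilon\Pr[\mathcal A_n(S')\in E]+\delta$$
whenever $S,S'$ differ in one example. Here $E$ ranges over the $\sigma$-algebra generated by the events $\{h:h(x)=y\}$. As usual, the output is the function itself and not a particular encoding of it. The learners in Theorems C and E satisfy the inequality for every set $E$ of functions.

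**Infinite Trees.** An *infinite Littlestone tree* assigns to each finite binary string $u$ a point $x_u$ and two distinct labels $y_{u0},y_{u1}$. For a branch $b\in\{0,1\}^{\mathbb N}$ and $d\ge1$, let
$$z_d(b)=(x_{b_1\dots b_{d-1}},\,y_{b_1\dots b_d}).$$
We require that $z_1(b),\dots,z_d(b)$ be realizable for all $b$ and $d$.

In an *infinite VCL tree*, each vertex at depth $k\ge0$ carries $k+1$ points and has one child for each of their binary labelings. Every finite path from the root must be realizable. We use this notion only through the following result.

**Theorem 3.1 ([BHM+21]).** Let $\mathcal H$ be a measurable binary class with $|\mathcal H|\ge3$. The following hold for possibly randomized learners with no privacy constraint.

1. For every learner there are a realizable $P$ and $C,c>0$ with $L_n(P)\ge Ce^{-cn}$ infinitely often.
2. If $\mathcal H$ has no infinite VCL tree, some learner has $L_n(P)\le C_P/n$ for every realizable $P$.
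3. If $\mathcal H$ has an infinite VCL tree, it requires arbitrarily slow rates.

## 4 Impossibility Result for Private Universal Learning

Fix an infinite Littlestone tree for $\mathcal H$ and an $(\epsilon_n,\delta_n)$-private learner.

**Notation.** Partition the depths into consecutive segments $I_1,I_2,\dots$ with $|I_t|=t$. Let $e_t(b,h)$ be the fraction of $d\in I_t$ for which $h$ misclassifies $z_d(b)$.

Given a distribution $\lambda$ on $\mathbb N$, define $P_b$ as follows: draw an *index* $t\sim\lambda$, draw $d\in I_t$ uniformly, and return $z_d(b)$. Every finite prefix of the branch is realizable, so $P_b$ is realizable. Moreover,
$$\mathrm{er}_{P_b}(h)=\sum_t\lambda(t)\,e_t(b,h).\tag{2}$$
For a measure $Q$ we abbreviate $\int g\,dQ$ to $Qg$.

**Step 1: Moving a Test Past the Sample.**

**Lemma 4.1.** Let $J\subseteq\mathbb N$ be infinite, and let $k\ge0$, $\gamma>0$ and $0\le\epsilon,\delta<\infty$. For each $k$-subset $T\subset J$, let $Q_T$ be a probability measure on a common space $\Omega$. Let $g_t:\Omega\to[0,1]$ be measurable for $t\in J$. Suppose that:

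- (a) $Q_T(E)\le e^\epsilon Q_{T'}(E)+\delta$ for every event $E$ whenever $|T\setminus T'|=1$;
- (b) $Q_Tg_t\le\gamma$ whenever $t$ exceeds every element of $T$.

Then there is an infinite $J'\subseteq J$ such that $Q_Tg_t\le2\gamma+k\delta$ for all $k$-subsets $T\subset J'$ and all $t\in J'\setminus T$.

**Step 2: One Distribution for All Sample Sizes.**

**Lemma 4.2.** Let $r_n\in(0,1/2]$ tend to zero. There is a distribution $\lambda$ such that, for every $n\ge1$,
$$\Pr\big[\mathrm{er}_{P_b}(\mathcal A_n(S))<r_n/6\big]\le2^{-n}+8nr_n\delta_n.$$
The probability is over a uniform branch $b$, the sample $S\sim P_b^n$, and the learner's seed.

### 4.1 Proof of Theorem B

Apply Lemma 4.2 with $r_n=\min\{1/2,12R(n)\}$. Let $\varphi_n(b)$ be the probability in that lemma conditional on $b$. For large $n$ we have $r_n=12R(n)$, and therefore
$$L_n(P_b)\ge2R(n)\big(1-\varphi_n(b)\big),\qquad \mathbb E_b\,\varphi_n(b)\le2^{-n}+96\,n\delta_nR(n).$$

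Under the first hypothesis, Fatou's lemma gives $\mathbb E_b\liminf_n\varphi_n(b)\le0.24$. Hence some $b$ has $\varphi_n(b)\le1/2$ infinitely often.

Under the second hypothesis, $\mathbb E_b\sum_n\varphi_n(b)<\infty$. Hence almost every $b$ has $\varphi_n(b)\le1/2$ for all large $n$. In both cases $P=P_b$ is as required. ∎

### 4.2 Proof of Lemma 4.1

Set $\theta=\gamma/(k+1)$. Color each set $U=\{u_0<\dots<u_k\}\subset J$ by the vector
$$\Big(\big\lfloor Q_{U\setminus\{u_i\}}\,g_{u_i}/\theta\big\rfloor\Big)_{i=0}^k.$$
Ramsey's theorem gives an infinite $J'\subseteq J$ and numbers $q_0,\dots,q_k$ with the following property. If $T\subset J'$, $t\in J'\setminus T$, and exactly $i$ elements of $T$ are smaller than $t$, then
$$q_i\le Q_Tg_t<q_i+\theta.$$
By (b), $q_k\le\gamma$. It suffices to prove
$$q_{i-1}\le q_i+\theta+\delta\qquad(1\le i\le k),\tag{3}$$
since every such $Q_Tg_t$ is then at most $\gamma+k(\theta+\delta)+\theta=2\gamma+k\delta$.

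Fix $i$ and a large $L$. From $J'$ choose, in increasing order, $i-1$ elements, then
$$s_1<t_1<s_2<t_2<\dots<s_L<t_L,$$
and then $k-i$ further elements. Let $T_a$ consist of $s_a$ and the $k-1$ outer elements, and write $Q_a=Q_{T_a}$. For $a<b$, the set $T_b$ has $i-1$ elements below $t_a$, while $T_a$ has $i$ elements below $t_b$. Thus
$$Q_bg_{t_a}\ge q_{i-1},\qquad Q_ag_{t_b}\le q_i+\theta.\tag{4}$$

Let $f_a\in[0,e^\epsilon]$ be the density of the measure $\min(Q_a,e^\epsilon Q_1)$ with respect to $Q_1$. The remaining part of $Q_a$ has mass $\sup_E\big(Q_a(E)-e^\epsilon Q_1(E)\big)$, which is at most $\delta$ by (a). Consequently, for every measurable $g:\Omega\to[0,1]$,
$$Q_ag-\delta\le Q_1(f_ag)\le Q_ag.$$

Put $D=q_{i-1}-q_i-\theta-\delta$. By (4), $Q_1(f_bg_{t_a}-f_ag_{t_b})\ge D$ for all $a<b$. Divide by $b-a$, sum over $a<b$, and apply (1) at each point of $\Omega$:
$$D\sum_{a<b}\frac1{b-a}\ \le\ Q_1\Big(\sum_{a\ne b}\frac{f_b\,g_{t_a}}{b-a}\Big)\ \le\ \pi e^\epsilon L.$$
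The sum on the left equals $\sum_{d=1}^{L-1}(L-d)/d\ge L(\ln L-1)$. Letting $L\to\infty$ gives $D\le0$, which is (3). ∎

### 4.3 Proof of Lemma 4.2

For $j\ge1$ let
$$N_j=\{n:2^{-j-1}<r_n\le2^{-j}\}.$$
These sets are finite and partition the sample sizes. Put $n_j=\max(\{1\}\cup N_1\cup\dots\cup N_j)$ and $\gamma_j=2^{-n_j}/6$. Our tests are
$$g_t(b,h)=\mathbf 1[e_t(b,h)<1/3].$$

**Construction.** We choose infinite sets $\mathbb N=J_0\supseteq J_1\supseteq\cdots$ and disjoint finite blocks $B_j\subset J_j$. The distribution will be
$$\lambda=\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(B_j).$$

Suppose that $J_{j-1}$ and $B_1,\dots,B_{j-1}$ have been chosen. For $j\ge2$, let $\lambda_{<j}$ be the normalization of $\sum_{i<j}2^{-i}\mathrm{Unif}(B_i)$. Let $J$ consist of those $t\in J_{j-1}$ that exceed all elements of the earlier blocks and satisfy $e^{-t/18}\le\gamma_j$.

Fix $n\in N_j$ and $0\le k\le n$. If $j=1$, consider only $k=n$. For a $k$-subset $T\subset J$, let $Q_T^{n,k}$ be the law of $(b,h)$ in the following experiment.

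1. Draw a uniform branch $b$.
2. Take the elements of $T$ and $n-k$ independent draws from $\lambda_{<j}$, and order them uniformly at random.
3. Replace each index $t$ by $z_d(b)$ for an independent uniform $d\in I_t$.
4. Run $\mathcal A_n$ on this sample to obtain $h$.

We check the hypotheses of Lemma 4.1. If $|T\setminus T'|=1$, the two experiments can be coupled to use the same branch and samples that differ in at most one position. This gives (a) with parameters $(\epsilon_n,\delta_n)$.

For (b), suppose that $t\in J$ exceeds all elements of $T$. Then the sample depends on $b$ only through the bits that precede $I_t$. For each $d\in I_t$, the bit $b_d$ is therefore fair given $h$ and $b_1,\dots,b_{d-1}$. The two outgoing labels are distinct, so $h$ misclassifies $z_d(b)$ with conditional probability at least $1/2$. The number of errors on $I_t$ thus stochastically dominates $\mathrm{Bin}(t,1/2)$. Hoeffding's inequality gives $Q_T^{n,k}g_t\le e^{-t/18}\le\gamma_j$.

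Apply Lemma 4.1 successively to the finitely many pairs $(n,k)$. We obtain an infinite $J_j\subseteq J$ such that, for all these pairs,
$$Q_T^{n,k}g_t\le2\gamma_j+k\delta_n\qquad(T\subset J_j,\ |T|=k,\ t\in J_j\setminus T).\tag{5}$$
Let $B_j$ be any subset of $J_j$ of size $\lceil(n_j+1)^2/\gamma_j\rceil$. These sizes are nondecreasing in $j$.

**Analysis.** Fix $n\in N_j$. Generate $S\sim P_b^n$ from $n$ independent indices with law $\lambda$, and let $h=\mathcal A_n(S)$. Independently draw $t$ uniformly from $B_j$.

Call an index *late* if it belongs to $\bigcup_{i\ge j}B_i$, which is a subset of $J_j$. The expected number of late indices in the sample is $n2^{1-j}\le4nr_n$. Each late value has $\lambda$-mass at most $1/|B_j|$. Hence $t$ and the late indices are all distinct, except with probability at most $\binom{n+1}2/|B_j|\le\gamma_j$.

Condition on their being distinct, on $t$, and on the set $T$ of late indices. The pair $(b,h)$ then has law $Q_T^{n,|T|}$. By (5),
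$$\mathbb E\,g_t(b,h)\le3\gamma_j+4nr_n\delta_n.$$

Finally, suppose that $\mathrm{er}_{P_b}(h)<r_n/6\le2^{-j}/6$. By (2), the average of $e_t(b,h)$ over $B_j$ is less than $1/6$. So $g_t(b,h)=1$ for at least half of the $t\in B_j$. Therefore
$$\Pr[\mathrm{er}_{P_b}(h)<r_n/6]\le2\,\mathbb E\,g_t(b,h)\le6\gamma_j+8nr_n\delta_n\le2^{-n}+8nr_n\delta_n.\qquad∎$$

## 5 A Private Learner with an Exponential Rate

Throughout this section, $\mathcal H,\epsilon,\delta_n,\psi$ are as in Theorem C.

**Step 1: A Repeatable Optimal Hypothesis.** A *proposal rule* is a sequence of deterministic maps $G_1,G_2,\dots$, where $G_k$ takes $k$ examples and returns a hypothesis. We require that their predictions and the relations $G_k(S)=G_l(S')$ be universally measurable. Equality here means equality on the whole domain. The *weight* of $h$ under $P$ is
$$\mu_P(h)=\sum_{k\ge1}2^{-k}\Pr_{S\sim P^k}[G_k(S)=h].$$

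**Lemma 5.1.** There is a proposal rule such that, for every realizable $P$, some $h^*$ has $\mu_P(h^*)>0$ and $\mathrm{er}_P(h^*)=\mathrm{opt}(P)$. For a measurable binary class this holds for every $P$.

**Step 2: Private Selection.**

**Lemma 5.2.** For every proposal rule there is an $(\epsilon,\delta_n)$-private learner with the following property. If $\mu_P(h^*)>0$, then for all large $n$,
$$\Pr\big[\mathrm{er}_P(\mathcal A_n(S))>\mathrm{er}_P(h^*)\big]\le e^{-\psi(n)}.$$
If also $\mathrm{er}_P(h^*)=0$, this probability is $e^{-\Omega(n)}$.

### 5.1 Proof of Theorem C

Apply Lemma 5.2 to the proposal rule and the hypothesis $h^*$ of Lemma 5.1. The finitely many small values of $n$ are absorbed into $C$. ∎

### 5.2 Proof of Lemma 5.1

We need a Borel version of the ordinal Littlestone dimension of [BHM+21]. It is constructed in Appendix A.

**Lemma 5.3.** There is a Borel map $\rho$ from $\mathcal Z^*$ to a countable set of ordinals with the following property. For every realizable $\sigma$ and every $x$, at most one label $y$ satisfies $\rho(\sigma\circ(x,y))\ge\rho(\sigma)$.

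Enumerate the labels. Let $h_\sigma(x)$ be the first label $y$ with $\rho(\sigma\circ(x,y))\ge\rho(\sigma)$, or a fixed default if there is none. Then $(\sigma,x)\mapsto h_\sigma(x)$ is Borel, and
$$\sigma\text{ realizable and }y\ne h_\sigma(x)\quad\Longrightarrow\quad\rho(\sigma\circ(x,y))<\rho(\sigma).\tag{6}$$

**The Countable Setting.** Enumerate $\mathcal Z^*$ as $\sigma_1,\sigma_2,\dots$, and let $G_k$ always return $h_{\sigma_k}$. If $P$ is realizable, so is every finite sequence from its support. Choose such a sequence $\sigma$ of least rank. By (6), $h_\sigma$ is correct on the entire support, so $h^*=h_\sigma$ works.

For the rest of the proof, $\mathcal H$ is a measurable binary class and $P$ is arbitrary.

**An Optimal Target.** Choose $f_1,f_2,\dots\in\mathcal H$ with $\mathrm{er}_P(f_i)\to\mathrm{opt}(P)$. Call a sequence *persistent* if infinitely many $f_i$ agree with it. The empty sequence is persistent, so there is a persistent $\sigma$ of least rank. Put $c=h_\sigma$.

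For each $x$, the sequence $\sigma\circ(x,1-c(x))$ has smaller rank by (6), so it is not persistent. Hence the subsequence of the $f_i$ that agree with $\sigma$ converges pointwise to $c$. It follows that every finite sequence labeled by $c$ is realizable. By dominated convergence, $\mathrm{er}_P(c)=\mathrm{opt}(P)$.

**Programs.** The set $\{(\sigma,\sigma',x):h_\sigma(x)\ne h_{\sigma'}(x)\}$ is Borel. The Jankov–von Neumann theorem [Kec95, Theorem 18.1] gives a universally measurable map $\xi(\sigma,\sigma')$ that returns a point of disagreement whenever one exists. Otherwise let it return a fixed point. The relation $h_\sigma=h_{\sigma'}$ can be tested at $\xi(\sigma,\sigma')$, so it is universally measurable too.

A *program* of arity $k$ is a map $\mathcal X^k\to\mathcal Z^*$ built by the following rules.

- The empty program has arity $0$ and returns the empty sequence.
- If $\pi$ has arity $k$ and $y\in\{0,1\}$, then $\mathrm{Add}(\pi,y)$ has arity $k+1$. On input $(\bar x,x)$ it returns $\pi(\bar x)\circ(x,y)$.
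- If also $i\in\{1,2\}$, then $\mathrm{Duel}(\pi,i,y)$ has arity $2k$. On input $(\bar x_1,\bar x_2)$ it returns
$$\pi(\bar x_i)\circ\big(\xi(\pi(\bar x_1),\pi(\bar x_2)),\,y\big).$$

There are countably many programs, and each is universally measurable. List them as $\pi_1,\pi_2,\dots$, inserting copies of the empty program so that $\pi_k$ has arity at most $k$. Let $G_k(S)=h_{\pi_k(\bar x)}$, where $\bar x$ consists of the required number of initial points of $S$. This rule does not depend on $P$.

**The Least Reachable Rank.** Draw the inputs of programs independently from the marginal $P_{\mathcal X}$. Let $F(\pi,\alpha)$ be the set of inputs on which $\pi$ returns a sequence that is labeled by $c$ and has rank $\alpha$. For the empty program, one such set has probability one.

Choose $(\pi,\alpha)$ such that $F=F(\pi,\alpha)$ has positive probability and $\alpha$ is as small as possible. There are only countably many ranks. Therefore:

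$(*)$ Every program has probability zero of returning a $c$-labeled sequence of rank less than $\alpha$.

Suppose that $\bar x\in F$ and $h_{\pi(\bar x)}(x)\ne c(x)$. By (6), the program $\mathrm{Add}(\pi,c(x))$ returns a $c$-labeled sequence of smaller rank on $(\bar x,x)$. Apply $(*)$ to the two Add programs and use Fubini's theorem. For almost every $\bar x\in F$, we get that $h_{\pi(\bar x)}=c$ holds $P_{\mathcal X}$-almost everywhere.

Next suppose that $\bar x_1,\bar x_2\in F$ give different hypotheses. One of the two disagrees with $c$ at the point selected by $\xi$. By (6), one of the four Duel programs returns a $c$-labeled sequence of smaller rank. So, by $(*)$, almost every pair in $F\times F$ gives equal hypotheses.

By Fubini's theorem again, there is $\bar x_1\in F$ such that $h^*=h_{\pi(\bar x_1)}$ equals $c$ almost everywhere and equals $h_{\pi(\bar x_2)}$ for almost every $\bar x_2\in F$. This hypothesis has error $\mathrm{opt}(P)$ and positive weight. ∎

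### 5.3 Proof of Lemma 5.2

We use a truncated exponential mechanism [MT07], in the spirit of the choosing mechanism of [BNS13]. Set
$$\Lambda=\psi(n)+\ln\frac{2n}{\delta_n},\qquad\eta=\min\{1,(\Lambda/n)^{1/4}\},\qquad\Delta=\frac3\eta,$$
$$\zeta=\frac{\epsilon}{4\Delta},\qquad\beta=\min\{\delta_n,1-e^{-\epsilon/2}\},\qquad\tau=2\Delta+\frac1\zeta\ln\frac{n+1}\beta.$$
We have $\Lambda=o(n)$ and $\tau=O(\Lambda/\eta)$, so
$$\eta\to0,\qquad\Lambda=o(\eta^2n),\qquad\tau=o(\eta n).\tag{7}$$

**Algorithm.** Fix a default hypothesis $h_0$, and let $N=\lfloor n/8\rfloor$.

1. Draw independent $K_1,\dots,K_N$ with $\Pr[K_i=k]=2^{-k}$. If $\sum_iK_i>n/2$, return $h_0$.
2. Take disjoint consecutive blocks of sizes $K_1,\dots,K_N$ from the first $\lfloor n/2\rfloor$ examples. Block $i$ votes for the hypothesis that $G_{K_i}$ returns on it.
3. Let $v(h)$ count the votes for $h$, and let $m(h)$ count its mistakes on the last $\lceil n/2\rceil$ examples. Define
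$$s(h)=2\min\{n,v(h)/\eta\}+\eta\,v(h)-m(h).$$
Add a dummy option $\bot$ with $s(\bot)=\tau$.
4. Let $M$ be the largest score, and let $W=\{o:s(o)>M-\tau\}$. Return $o\in W$ with probability proportional to $e^{\zeta s(o)}$, replacing $\bot$ by $h_0$.

A hypothesis with no votes has score at most $0$, whereas $M\ge\tau$. So the maximum is attained, and $W$ contains only voted hypotheses and possibly $\bot$. In particular, $|W|\le n+1$.

**Privacy.** Fix the $K_i$, which are independent of the data. Consider two neighboring samples, and use primes for the second. Every score changes by at most $\max\{2/\eta+\eta,1\}\le\Delta$, and hence so does $M$. Let $p,p'$ be the two distributions in Step 4.

If $o\in W\setminus W'$, then $s(o)\le s'(o)+\Delta\le M-\tau+2\Delta$. Consequently,
$$p(W\setminus W')\le(n+1)e^{-\zeta(\tau-2\Delta)}=\beta,$$
and symmetrically $p'(W'\setminus W)\le\beta$. For $o\in W\cap W'$,
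$$p(o)\le\frac{e^{\zeta s(o)}}{\sum_{u\in W\cap W'}e^{\zeta s(u)}}\le e^{2\zeta\Delta}\frac{p'(o)}{p'(W\cap W')}\le\frac{e^{\epsilon/2}}{1-\beta}\,p'(o)\le e^\epsilon p'(o).$$
Thus $p(E)\le e^\epsilon p'(E)+\delta_n$ for every set $E$.

**Utility.** Let $w=\mu_P(h^*)>0$. Call $h$ *heavy* if $\mu_P(h)\ge w/4$, and *bad* if $\mathrm{er}_P(h)>\mathrm{er}_P(h^*)$. There are at most $4/w$ heavy hypotheses. Constants below may depend on $P$ and $h^*$.

The $K_i$ are geometric and their sum has mean at most $n/4$, so Step 1 stops with probability $e^{-\Omega(n)}$. For the analysis, supply extra independent examples to the blocks in that event. The $N$ votes are then i.i.d., and independent of the examples that define $m$. Consider three events.

**(E1)** $v(h^*)\ge3wN/4$, and $v(h)\le wN/2$ for every $h$ that is not heavy.

The first part fails with probability $e^{-\Omega(n)}$ by Hoeffding's inequality. For the second, condition on vote $i$ going to a hypothesis that is not heavy. The number of other votes for it is binomial with success probability less than $w/4$. Hoeffding's inequality and a union bound over $i$ again give $e^{-\Omega(n)}$.

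**(E2)** Every heavy bad $h$ has $m(h)-m(h^*)\ge an$.

Here $a>0$ is a quarter of the least excess error, relative to $h^*$, among the finitely many heavy bad hypotheses. If there are none, the event is vacuous. It fails with probability $e^{-\Omega(n)}$.

**(E3)** Every voted bad $h$ has $m(h)-m(h^*)\ge-\eta wN/8$.

Condition on the votes. Hoeffding's inequality bounds the failure probability by $Ne^{-\Omega(\eta^2n)}$. If $\mathrm{er}_P(h^*)=0$, then $m(h^*)=0$ almost surely, so the event has probability one.

Assume that all three events hold and that $n$ is large. By (E1) and (7), $v(h^*)/\eta\ge n$, so $h^*$ maximizes the first term of the score. In particular $s(h^*)\ge n\ge2\tau$, which excludes $\bot$ from $W$. For every voted bad $h$,
$$s(h^*)-s(h)\ge\eta\big(v(h^*)-v(h)\big)+m(h)-m(h^*).$$
If $h$ is heavy, the right side is at least $an-\eta n$. Otherwise it is at least $\eta wN/4-\eta wN/8$. By (7), both quantities exceed $\tau$. Hence $W$ contains no bad hypothesis.

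The total failure probability is $e^{-\Omega(n)}+Ne^{-\Omega(\eta^2n)}$, which is at most $e^{-\psi(n)}$ for large $n$ by (7). The second term is absent when $\mathrm{er}_P(h^*)=0$. ∎

## 6 The Classification and Pure Privacy

### 6.1 Proof of Theorem A

The first case follows from Theorem C and Theorem 3.1(1).

In the second case, run the learner of Theorem 3.1(2) on a uniformly random set of $\lfloor n\delta_n\rfloor$ positions. If this number is zero, return a fixed hypothesis. Each position is used with probability at most $\delta_n$, so the rule is $(0,\delta_n)$-private. Its expected error is $O_P(1/(n\delta_n))$. The matching lower bound is Theorem B(1) with $R(n)=1/(400n\delta_n)$.

In the third case, $\mathcal H$ has an infinite Littlestone tree. If it also has an infinite VCL tree, apply Theorem 3.1(3). Otherwise $n\delta_n$ is bounded along a subsequence, and Theorem B(1) applies to every $R(n)\to0$. ∎

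### 6.2 Proof of Theorem E

**Upper Bound.** List the hypotheses $h_\sigma$ of Section 5.2 as $h_1,h_2,\dots$, and put $\phi=\max\{1,\psi(n)\}$. Let $m_i$ be the number of mistakes of $h_i$ on the sample. Choose $i$ with probability proportional to $\exp(-\epsilon m_i/2-i\phi)$, and return $h_i$. Changing one example changes each weight, and their sum, by a factor of at most $e^{\epsilon/2}$. So the rule is $(\epsilon,0)$-private.

Let $P$ be realizable. Section 5.2 shows that some $h_i$ has error zero. Let $i^*$ be the first such index. Almost surely $m_{i^*}=0$, so $i$ is chosen with probability at most $\exp(-\epsilon m_i/2-(i-i^*)\phi)$. The indices $i>i^*$ have total probability at most $2e^{-\phi}$. Each of the finitely many indices $i<i^*$ has probability at most
$$e^{i^*\phi}\,\mathbb E\,e^{-\epsilon m_i/2}=e^{o(n)}\Big(1-(1-e^{-\epsilon/2})\,\mathrm{er}_P(h_i)\Big)^n=e^{-\Omega(n)}.$$
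Hence $L_n(P)\le C_Pe^{-\psi(n)}$.

**Lower Bound.** Start with $V_0=\mathcal H$. Given an infinite $V_{i-1}$, choose $x_i$ on which its members do not all agree. Then choose $y_i$ such that $V_i=\{h\in V_{i-1}:h(x_i)=y_i\}$ is infinite.

Let $P_0$ give mass $2^{-i}$ to $(x_i,y_i)$. For $j\ge1$, obtain $P_j$ by moving the total mass $p=2^{1-j}$ of the indices $i\ge j$ to $(x_j,1-y_j)$. All these distributions are realizable.

Suppose that a private learner has an exponential rate, with $L_n(P_0)\le Ce^{-cn}$. Choose $j$ so that $2\epsilon p<\min\{a,c\}$, and let $E=\{h:h(x_j)\ne y_j\}$. Under $P_0$, the output lies in $E$ with probability at most $2^jCe^{-cn}$.

Samples from $P_0$ and $P_j$ can be coupled to differ in at most $2pn$ positions with probability $1-o(1)$. Iterating the privacy inequality shows that, under $P_j$, the output lies in $E$ with probability at most
$$o(1)+e^{2\epsilon pn}\big(2^jCe^{-cn}+n\delta_n\big).$$
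This tends to zero along the $n$ with $\delta_n\le e^{-an}$. Along those $n$ we have $L_n(P_j)\ge p-o(1)$, a contradiction. ∎

**Remark 3 (Uncountable Domains).** Countability cannot be dropped from Theorem E(1). Under pure privacy, singletons on $[0,1]$ require arbitrarily slow rates.

To see this, fix a sample $S_n$ of each size, and let $F_x(n,\omega)$ be the prediction of $\mathcal A_n(S_n)$ at $x$ with seed $\omega$. Regard $F_x$ as an element of the separable space $L^1(\mathbb N\times[0,1])$, where $n$ has weight $2^{-n}$. Since there are uncountably many points, some $x$ has $\inf_{x'\ne x}\|F_x-F_{x'}\|_1=0$.

Given $R(n)\to0$, choose increasing $n_j$ with $R(n_j)\le2^{-j-2}$. Choose $x_j\ne x$ with $\|F_x-F_{x_j}\|_1\le2^{-n_j-1}e^{-\epsilon n_j}$. By privacy, on any sample of size $n_j$ the output separates $x$ from $x_j$ with probability at most $1/2$. Give mass $1/2$ to $(x,1)$ and mass $2^{-j-1}$ to $(x_j,0)$ for each $j\ge1$. This realizable distribution has $L_{n_j}\ge2^{-j-2}\ge R(n_j)$.

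## A A Borel Rank: Proof of Lemma 5.3

Let $A_0\subseteq\mathcal Z^*$ be the set of realizable sequences. For $B\subseteq\mathcal Z^*$, define
$$D(B)=\{\sigma\in A_0:\ \exists x\ \exists y\ne y'\ \text{ such that }\ \sigma\circ(x,y)\in B\text{ and }\sigma\circ(x,y')\in B\}.$$
Set $A_{\alpha+1}=D(A_\alpha)$, and take intersections at limit ordinals. The operator $D$ is monotone and $A_1\subseteq A_0$, so these sets decrease. A nonempty fixed point of $D$ would generate an infinite Littlestone tree. Hence $A_\kappa=\emptyset$ for some least ordinal $\kappa$.

Call a family $(B_\alpha)_{\alpha\le\kappa}$ of Borel sets a *ladder* if
$$B_0\supseteq A_0,\qquad B_{\alpha+1}\supseteq D(B_\alpha),\qquad B_\alpha\supseteq\bigcap_{\beta<\alpha}B_\beta\ \text{ for limit }\alpha.$$
It suffices to show that $\kappa$ is countable and that some ladder has $B_\kappa=\emptyset$. Indeed, we may then set
$$\rho(\sigma)=\min\{\alpha:\sigma\notin B_\alpha\}.$$
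For realizable $\sigma$ this is a successor ordinal $\beta+1$, and $\sigma\notin D(B_\beta)$. So for each $x$, at most one extension $\sigma\circ(x,y)$ belongs to $B_\beta$. All the others have rank at most $\beta$.

In the countable setting $\mathcal Z^*$ is countable. Thus $\kappa$ is countable, and we may take $B_\alpha=A_\alpha$.

Now let $\mathcal H$ be a measurable binary class. Then $A_\alpha$ is analytic for every countable $\alpha$. We use three facts about Polish spaces [Kec95, Theorems 14.7, 28.5 and 31.1].

- **Lusin separation.** If two analytic sets are disjoint, some Borel set contains the first and misses the second.
- **Novikov separation.** Countably many analytic sets with empty intersection have Borel supersets with empty intersection.
- **Boundedness.** An analytic well-founded relation has countable rank.

**The Ordinal $\kappa$ Is Countable.** This step follows [BHM+21]. Consider the finite complete Littlestone trees of $\mathcal H$, and write $t'\prec t$ when $t'$ extends $t$ by one level. This relation is analytic. It is well-founded because there is no infinite tree, so its rank is countable.

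Fix $\sigma$. By induction on $\alpha$, a tree $t$ has rank at least $\alpha$ whenever $\sigma\circ u\in A_\alpha$ for all its root-to-leaf paths $u$. At a successor step, extend each leaf by a point given by the definition of $D$. Limit steps are immediate. Thus $A_\alpha\ne\emptyset$ forces the empty tree to have rank at least $\alpha$, and $\kappa$ is countable.

**Constructing the Ladder.** The constant family $\mathcal Z^*$ is a ladder, and a termwise intersection of countably many ladders is a ladder. We prove the following statement by induction on $\alpha\le\kappa$:

*For every Borel set $C\supseteq A_\alpha$, some ladder has $B_\alpha\subseteq C$.*

For $\alpha=0$, take $B_0=C$ and let all other terms be $\mathcal Z^*$.

For a successor, suppose that $C\supseteq D(A_\alpha)$. The analytic set
$$U=\{\sigma\circ(x,0):\ \sigma\in A_0\setminus C,\ \sigma\circ(x,1)\in A_\alpha\}$$
is disjoint from $A_\alpha$. Choose a Borel set $C_0\supseteq A_\alpha$ disjoint from $U$. Then the analytic set
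$$V=\{\sigma\circ(x,1):\ \sigma\in A_0\setminus C,\ \sigma\circ(x,0)\in C_0\}$$
is also disjoint from $A_\alpha$. Choose a Borel set $C_1\supseteq A_\alpha$ disjoint from $V$. By construction, $D(C_0\cap C_1)\subseteq C$. The induction hypothesis gives a ladder with $B_\alpha\subseteq C_0\cap C_1$. Replace $B_{\alpha+1}$ by $C$ and all later terms by $\mathcal Z^*$.

For a limit $\alpha$, the analytic sets $A_\beta\setminus C$ with $\beta<\alpha$ have empty intersection. Choose Borel supersets $C_\beta$ with empty intersection. For each $\beta<\alpha$, choose a ladder whose $\beta$-th term is contained in $C_\beta\cup C$. The termwise intersection of these ladders satisfies $\bigcap_{\beta<\alpha}B_\beta\subseteq C$. Replace its $\alpha$-th term by $C$ and all later terms by $\mathcal Z^*$.

Taking $\alpha=\kappa$ and $C=\emptyset$ completes the proof. ∎
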